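# An active set Newton algorithm with subpolynomial cost on every smooth bound constrained problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized active set Newton algorithm with feasible iterates and decreasing function values is proposed for minimization on a box. For every $C^\infty$ objective, its KKT residuals almost surely converge to zero superlinearly, and the expected total cost of reaching residual $\varepsilon$ is $O(\varepsilon^{-\delta})$ for every $\delta>0$. For analytic and Gevrey objectives the cost is polylogarithmic. No strict complementarity, second-order condition, error bound, Łojasiewicz inequality or convexity is assumed. The dimension is fixed, arithmetic is exact, and the constants grow very rapidly with the dimension. Under the second-order sufficient condition, the iterates converge quadratically with eventually one linear system per iteration. In dimension at least two, no single subpolynomial cost bound covers all bounded families of $C^\infty$ functions.

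*Keywords:* active set, bound constraints, Newton method, degenerate solution, complexity

*MSC 2020:* 90C30, 90C26, 90C60

## 1. Introduction

We study the problem

$$\min_{l\le x\le u} f(x), \tag{1.1}$$

where $l,u\in\mathbb R^n$, $l<u$, and $f$ is smooth but possibly nonconvex.

Active set Newton methods estimate which bounds are binding and apply Newton's method to the other variables. Sun, He, Wang and Zhou [23] built such a method on the identification technique of [10]. Their Theorems 4.3 and 5.2 state that the limit of the iterates is a KKT point and that the rate is superlinear without strict complementarity. They assume uniformly positive definite reduced matrices and, for the rate, the strong second-order sufficient condition. Related results are in [11], [17], and weaker regularity conditions at isolated solutions are treated in [9].

Regularized proximal Newton methods allow nonisolated solutions. Their superlinear rates rest on Lipschitzian or Hölderian error bounds; see [27], [18] and the recent paper [16].

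Without a regularity condition, the known guarantees for Newton-type methods are much slower. Cubic regularization and related active set methods reach an $\varepsilon$-KKT point in $O(\varepsilon^{-3/2})$ evaluations [3], [4], [7]; see [25] for a scaled stationarity measure. Derivatives of order $p$ give $O(\varepsilon^{-(p+1)/p})$ evaluations, not counting the work in the subproblems [7]. For a fixed function, $O$ can be replaced by $o$ [12]. All these exponents exceed one, and this cannot be avoided in bounds independent of the dimension [6].

In fixed dimension, fewer evaluations suffice for methods that sample grids or cross-sections of the box [24], [5], [15], [28]. For methods that sample the whole box and minimize a surrogate, exponents tending to zero as the smoothness grows are classical [20], [22]. Small exponents are therefore not new for (1.1) as such. The question we answer is whether they can be obtained by a local descent method whose only subproblems are Newton systems, with all its arithmetic counted. We know of no earlier method of this kind.

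Let $r_k$ be the KKT residual of the $k$th iterate of the algorithm of Section 3. For fixed $n$, in exact real arithmetic, we prove the following.

* For every $\delta>0$ there is $\kappa=\kappa(n,\delta)$ such that, for every $f\in C^\kappa$, the expected total cost of reaching $r_k\le\varepsilon$ is $O(\varepsilon^{-\delta})$. Almost surely, $r_{k+1}\le\frac12r_k^{3/2}$ and iteration $k$ costs at most $r_k^{-\delta}$ for all large $k$ (Theorems 4.8 and 5.1).
* For Gevrey functions, in particular analytic ones, both cost bounds become powers of a logarithm. In either case the expected cost is bounded uniformly over all functions with given derivative bounds.
* If an accumulation point satisfies the ordinary second-order sufficient condition and the Hessian is Lipschitz near it, then the active set is identified and the iterates converge quadratically (Theorem 5.3).

The first two statements are the contribution. They replace the regularity assumptions of [23] by smoothness alone, and they concern residuals rather than iterates. The third uses known arguments and shows that the conclusion of [23] is retained. The algorithm needs no information about the smoothness of $f$.

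Several ingredients are borrowed. Following valleys, and following stationary points of parametric problems with jumps, are established techniques [21], [14]. Our nested treatment of the variables resembles Murty's least-index rule [19]. Random perturbations play the same role as in [8]. The analysis uses Yomdin's method of local polynomial approximation and a simple case of his quantitative Sard theorem [26], together with the monotone derivative argument from the Yomdin–Gromov lemma [13].

Section 2 contains the assumptions and Section 3 the algorithm. Global convergence and its cost are treated in Section 4, superlinear convergence in Section 5, and a lower bound in Section 6.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a coordinate vector, and an index set used as a subscript selects components.

## 2. Problem formulation and preliminaries

After scaling the variables, the feasible set is $\Omega=[0,1]^n$. Let $\Pi$ be the projection onto $\Omega$, and put

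$$R^\varphi(x)=x-\Pi(x-\nabla\varphi(x)),\qquad r(x)=\|R^f(x)\|_\infty .$$

On $\Omega$ we have $r\le1$, and the zeros of $r$ are the KKT points. The component $R_i^\varphi(x)$ is the median of $x_i-1$, $\partial_i\varphi(x)$ and $x_i$. This gives three facts.

* **(R1)** $|R_i^\varphi(x)-R_i^\psi(x)|\le|\partial_i\varphi(x)-\partial_i\psi(x)|$.
* **(R2)** If $|R_i^\varphi(x)|\le\tau$ and $\tau<x_i<1-\tau$, then $|\partial_i\varphi(x)|\le\tau$.
* **(R3)** If $|R_i^\varphi(x)|>\tau$, then $|\partial_i\varphi(x)|>\tau$ and $x-s\,\mathrm{sign}(\partial_i\varphi(x))e_i\in\Omega$ for $0\le s\le\tau$.

Smoothness always refers to a neighborhood of $\Omega$, and $f$ is always at least $C^2$. Write $|f|_\kappa=\max_{1\le|\alpha|\le\kappa}\max_\Omega|\partial^\alpha f|$. Each assumption below is used only where it is named.

**Assumption 1.** $f\in C^\kappa$ and $|f|_\kappa\le M$, where $\kappa\ge3$.

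**Assumption 2 (Gevrey class).** $f\in C^\infty$, and there are $M,\gamma\ge1$ such that $|f|_j\le M^j(j!)^\gamma$ for all $j\ge1$.

Analytic functions satisfy Assumption 2 with $\gamma=1$. The function $e^{-1/t}\sin(1/t)$, extended by zero for $t\le0$, satisfies it with $\gamma=2$. Its positive critical values accumulate at zero, so it obeys no Łojasiewicz inequality there.

**Assumption 3 (SOSC).** The Hessian is Lipschitz near the KKT point $\bar x$, and $v^\top\nabla^2f(\bar x)v>0$ for every nonzero $v$ in the cone

$$\mathcal C=\{v:\ v_i\ge0\text{ if }\bar x_i=0,\quad v_i\le0\text{ if }\bar x_i=1,\quad v_i=0\text{ if }\partial_if(\bar x)\ne0\}.$$

The *cost* of a computation is the number of arithmetic operations, comparisons, root extractions, uniform random draws, and evaluations of $f$, $\nabla f$ or $\nabla^2f$. All are performed exactly.

We use one result from real algebraic geometry.

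**Lemma 2.1** ([2]). *Let $Q_1,\dots,Q_j$ be real polynomials in $\nu$ variables, of degree at most $d$, where $d\ge1$. The sets obtained by prescribing the sign ($-$, $0$ or $+$) of each $Q_i$ have altogether at most $C(j,\nu)d^\nu$ connected components.*

## 3. Framework of the algorithm

An iteration first tries an active set Newton step. If that step is unsatisfactory, a recursive *sweep* is called. At level $m$, the sweep makes the first $m-1$ variables nearly stationary. It then moves $x_m$ downhill while extrapolating their response.

Put $K=20(n+1)$. With each tolerance $\tau\in(0,\frac14]$ we associate

$$\xi=\tau^5,\qquad h=\xi^{n+1},\qquad \zeta=h^4=\tau^K. \tag{3.1}$$

An integer $p\ge1$, supplied by the main algorithm, is the same at all levels of a sweep.

### 3.1. The valley step

Suppose that $x\in\Omega$ and $|R_m^\psi(x)|>\tau$. Set

$$t=x_m,\qquad \sigma=-\mathrm{sign}\,\partial_m\psi(x),\qquad F=\{i<m:\ \zeta<x_i<1-\zeta\}.$$

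For $y\in\mathbb R^F$ and $t'\in\mathbb R$, obtain $X(y,t')$ from $x$ by replacing $x_F$ by $y$, replacing $x_m$ by $t'$, and rounding the other coordinates below $m$ to the nearer bound. Let $H=\nabla^2_{FF}\psi(X(x_F,t))$.

If $H$ is nonsingular, then for each $j=0,\dots,p$ start from $y=x_F$ and perform $p$ simplified Newton steps

$$y\leftarrow y-H^{-1}\nabla_F\psi\big(\Pi X(y,t+\sigma j\zeta)\big). \tag{3.2}$$

Call the result $y^j$. For $0\le q\le p$, let $\pi_q$ be the vector polynomial of degree at most $q$ with $\pi_q(j\zeta)=y^j$ for $0\le j\le q$. The *valley step* returns a point of least $\psi$-value among

$$x+\sigma\tau^2e_m,\qquad \Pi X(\pi_q(s),t+\sigma s)\quad\big(0\le q\le p,\ \ s=\tau^{j/p},\ \ 0\le j\le3p\big). \tag{3.3}$$

If $H$ is singular, only the first point is used. If $F=\emptyset$, the variable $y$ is absent and $H$ counts as nonsingular.

The step uses one factorization and $O(p^2)$ function and gradient values. With Newton's interpolation formula, it costs $O(n^3+n^2p^2)$.

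### 3.2. The sweep

**Procedure** $\mathrm{SWEEP}(m,\varphi,x,\tau)$

*Step 0.* If $m=0$, return $x$. Otherwise draw $a_1,\dots,a_{m-1}$ independently and uniformly from $[-\xi,\xi]$, and define $\psi(z)=\varphi(z)+\sum_{i<m}a_iz_i$.

*Step 1.* Replace $x_m$ by a uniform random number in $[x_m-\xi,x_m+\xi]\cap[0,1]$.

*Step 2.* Replace $x$ by $\mathrm{SWEEP}(m-1,\psi,x,\zeta)$.

*Step 3.* If $|R_m^\psi(x)|\le\tau$, return $x$. Otherwise replace $x$ by the result of the valley step and go to Step 1.

One execution of Steps 1–3 is a *round*. A call at level $m$ never changes the coordinates above $m$. It is *successful* if it returns a point $x'$ with

$$\varphi(x')\le\varphi(x)+\tau,\qquad |R_i^\varphi(x')|\le\tau\quad(i\le m), \tag{3.4}$$

where $x$ is its input.

### 3.3. The active set Newton algorithm

**Algorithm 3.1**

*Step 0.* Choose $x^0\in\Omega$ and set $k=0$.

*Step 1.* Put $r_k=r(x^k)$, and stop if $r_k=0$. With $d^k=-R^f(x^k)$, find the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ such that

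$$f(x^k+\alpha_kd^k)\le f(x^k)-\tfrac12\alpha_k\|d^k\|^2.$$

Put $w^k=x^k+\alpha_kd^k$ and $\omega_k=\frac12\alpha_kr_k^2$. Call $z\in\Omega$ *acceptable* if

$$f(z)\le f(x^k)-\tfrac12\omega_k,\qquad r(z)\le\tfrac12r_k^{3/2}. \tag{3.5}$$

*Step 2.* Put $\varrho_k=\min\{\sqrt{r_k},\frac13\}$ and $F^k=\{i:\varrho_k<x_i^k<1-\varrho_k\}$. Obtain $\hat x$ from $x^k$ by rounding the coordinates outside $F^k$ to the nearer bound. If its matrix is nonsingular, solve

$$\nabla^2_{F^kF^k}f(\hat x)\,d_{F^k}=-\nabla_{F^k}f(\hat x),$$

and set the other components of $d$ to zero. If $\Pi(\hat x+d)$ is defined and acceptable, take it as $x^{k+1}$ and go to Step 4.

*Step 3.* Put $\tau_k=\min\{2^{-k},\omega_k/2\}$ and $p=\lceil\log_2(1/\tau_k)\rceil$. Run $\mathrm{SWEEP}(n,f,w^k,\tau_k)$. Abandon it if the number of rounds begun, over all levels, would exceed $1/\tau_k$. If it returns an acceptable point, take that point as $x^{k+1}$. Otherwise set $x^{k+1}=w^k$.

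*Step 4.* Increase $k$ by one and go to Step 1.

We have $f(w^k)\le f(x^k)-\omega_k$ and $\tau_k\le\omega_k/2\le r_k^2/4$. Hence a successful sweep returns an acceptable point.

## 4. Global convergence analysis

**Lemma 4.1.** *For every outcome of the random draws, the iterates are feasible and $f(x^k)$ decreases. Moreover $\omega_k\ge cr_k^2$, where $c>0$ depends only on $n$ and a bound for $|f|_2$. Unless the algorithm stops at a KKT point, $r_k\to0$, and every accumulation point is a KKT point.*

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla f$ on $\Omega$. The median formula gives $\nabla f(x^k)^\top d^k\le-\|d^k\|^2$, and $x^k+d^k\in\Omega$. Thus $w^k\in\Omega$ and $\alpha_k\ge\min\{1,1/(2L)\}$. Every iteration decreases $f$ by at least $\omega_k/2$, so $\sum r_k^2<\infty$. Continuity of $r$ finishes the proof. $\square$

In Lemmas 4.2–4.6 we assume $f\in C^3$. Constants $C$, and the threshold meant by "$\tau$ small", depend only on $n$ and a bound for $|f|_3$. In particular, they do not depend on $p$ or on the parameters $g,q,D,\rho$ below. Every function in a sweep differs from $f$ by a linear function whose coefficients are at most $n$ in absolute value. Its derivatives of orders one to three are therefore bounded by $C$.

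Consider one call $\mathrm{SWEEP}(m,\varphi,x,\tau)$ with $m\ge1$. Probabilities are conditional on everything preceding this call. A *face* consists of a set $F\subset\{1,\dots,m-1\}$ and a value $0$ or $1$ for each other index below $m$. There are at most $3^n$ faces. Each determines a map $X$ as in Section 3.1, and we write $\psi(y,t)$ for $\psi(X(y,t))$.

A number $t\in[0,1]$ is *irregular* if, on some face with $F\ne\emptyset$, there is $y\in[0,1]^F$ such that $\|\nabla_y\psi(y,t)\|\le h^2$ and

$$\nabla_y^2\psi(y,t)\text{ has an eigenvalue in }[-h,h],\quad\text{or}\quad y\notin(h,1-h)^F. \tag{4.1}$$

Otherwise $t$ is *regular*.

**Lemma 4.2.** *For each $j$, the probability that the $j$th round of the call is begun and draws an irregular value of $x_m$ is at most $C\xi$.*

*Proof.* Fix $t$ and a face with $d=|F|\ge1$, and let $G(y)=\nabla_y\varphi(y,t)$. Condition (4.1) does not depend on $a$. If the face makes $t$ irregular, then $-a_F$ is within $h^2$ of $G(y)$ for some $y$ satisfying (4.1).

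Divide $[0,1]^d$ into at most $Ch^{-d}$ equal cubes of side at most $h$. The image of each under $G$ has diameter at most $Ch$. If a cube contains a point where $G'$ has an eigenvalue in $[-h,h]$, Taylor's formula shows that its image has width at most $Ch^2$ along the corresponding eigenvector. The $h^2$-neighborhood of this image has volume at most $Ch^{d+1}$. At most $Ch^{1-d}$ cubes meet the complement of $(h,1-h)^d$, and each contributes volume at most $Ch^d$.

The relevant values of $a_F$ thus have total volume at most $Ch$. Summing over faces, a fixed $t$ is irregular with probability at most $Ch\xi^{1-n}$. The set of irregular pairs $(a,t)$ is closed. By Fubini's theorem, the measure $\mu(a)$ of the irregular numbers satisfies $\mathbb E\mu(a)\le Ch\xi^{1-n}$.

Given $a$ and the earlier rounds, Step 1 draws from a density bounded by $1/\xi$. The required probability is at most $\mathbb E\mu(a)/\xi\le Ch\xi^{-n}=C\xi$. $\square$

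The next lemma describes the curves that the valley step follows when the objective is a polynomial.

**Lemma 4.3.** *Let $P(y,t)$ be a polynomial of degree at most $D$, where $y\in\mathbb R^d$, $0\le d<n$ and $D\ge1$. Let $U\subset[0,1]^{d+1}$ be a closed box, $\sigma=\pm1$ and $q\ge1$. The set*

$$\Gamma=\{(y,t)\in U:\ \nabla_yP=0,\ \det\nabla_y^2P\ne0,\ \sigma\partial_tP<-\tau/2\}$$

*is a union of at most $C(qD)^n$ arcs. Each arc is the graph of a smooth function $y(t)$ on an interval $I$, possibly a single point. If $\Delta(t)$ is the distance from $t$ to the nearer endpoint of $I$, then in the interior of $I$*

$$|y_i^{(q+1)}(t)|\le(q+1)!\,\big(2e/\Delta(t)\big)^{q+1}. \tag{4.2}$$

*Proof.* Put $J=\det\nabla_y^2P$, with $J=1$ if $d=0$. The set $Z=\{\nabla_yP=0,\ J\ne0\}$ is a one-dimensional manifold on which $t$ is a local coordinate. Each of its components is therefore a graph over an open interval.

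On $Z$ we have $y'=A/J$, where $A=-\mathrm{adj}(\nabla_y^2P)\,\partial_t\nabla_yP$. Let $\mathcal D=J\partial_t+A^\top\nabla_y$. Then $y_i^{(\nu)}=Q_{i,\nu}/J^{2\nu}$, where

$$Q_{i,0}=y_i,\qquad Q_{i,\nu+1}=J\,\mathcal DQ_{i,\nu}-2\nu Q_{i,\nu}\,\mathcal DJ.$$

Thus $\deg Q_{i,\nu}\le1+2\nu nD$. Partition $\Gamma$ by the signs of all $Q_{i,q+1}$ and $Q_{i,q+2}$, and take connected components. Lemma 2.1 bounds their number by $C(qD)^n$. Each is a connected subset of $Z$, hence a graph over an interval.

On such an interval $|y_i^{(q+1)}|$ is monotone. It is therefore at least $|y_i^{(q+1)}(t)|$ on an open interval of length $\Delta(t)$ on one side of $t$. Take there a finite difference of $y_i$ of order $q+1$, with spacing $s<\Delta(t)/(q+1)$. It equals $s^{q+1}y_i^{(q+1)}(t')$ for an intermediate point $t'$. Its absolute value is at most $2^{q+1}$, because $0\le y_i\le1$.

Let $s\uparrow\Delta(t)/(q+1)$ and use $(q+1)^{q+1}\le e^{q+1}(q+1)!$. This gives (4.2). $\square$

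For $D\ge1$ and $0<\rho\le1$, say that $f$ has *$(D,\rho,\eta)$-models* if, for each $c\in\Omega$, some polynomial $P$ of degree at most $D$ satisfies

$$|\partial^\alpha(f-P)(x)|\le\eta\qquad(|\alpha|\le2,\ x\in\Omega,\ \|x-c\|_\infty\le2\rho).$$

Adding a linear function preserves this property. The models occur only in the analysis and are never computed.

For the next two lemmas, suppose that $\tau$ is small and that, for an integer $g\ge1$,

$$p\ge40g,\qquad 5g\le1/\tau,\qquad \rho\ge\tau,\qquad f\text{ has }(D,\rho,\zeta^{6g})\text{-models}. \tag{4.3}$$

Put

$$q=5g-1,\qquad \theta=\tau^{1/g}/11.$$

Choose at most $(2/\rho)^n$ centers such that every point of $\Omega$ is within $\rho$ of one of them in the maximum norm. Fix a model $P$ of $\psi$ at each center $c$. For each center, face and sign $\sigma$, apply Lemma 4.3 to $P(y,t)=P(X(y,t))$ on

$$U=\{(y,t):X(y,t)\in\Omega,\ \|X(y,t)-c\|_\infty\le2\rho\}.$$

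We obtain at most $C(gD/\rho)^n$ arcs, each labelled by its center, face and sign. This collection stays fixed during the call. On each arc, $v(t)=P(y(t),t)$ has derivative $\partial_tP(y(t),t)$, so

$$-C\le\sigma v'(t)<-\tau/2. \tag{4.4}$$

Call a round *sound* if its value of $x_m$ is regular and its inner call is successful.

**Lemma 4.4.** *Suppose that a sound round takes a valley step from $x$ to $x^+$, with sign $\sigma$, and put $t=x_m$. Then*

$$\psi(x^+)\le\psi(x)-\tau^3+C\tau^4. \tag{4.5}$$

*Moreover, there is an arc with sign $\sigma$ such that $t\in I$ and*

(a) $|\psi(x)-v(t)|\le C\xi$;

(b) *if $\theta\Delta(t)\ge\tau^3$, then $\psi(x^+)\le v(t+\sigma s)+C\xi$ for some $s$ with $\max\{\tau^3,\theta^2\Delta(t)\}\le s\le\theta\Delta(t)$.*

*Proof.* The first point in (3.3), together with (R3), gives (4.5).

Use the face chosen by the valley step. If $F=\emptyset$, the assertions about $y$ below are void. Rounding changes each coordinate by at most $\zeta$. Success of the inner call and (R2) therefore give

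$$\|\nabla_y\psi(x_F,t)\|\le C\zeta\le h^2.$$

Since $t$ is regular, $\|H^{-1}\|\le1/h$ and $x_F\in(h,1-h)^F$. Choose a center within $\rho$ of $X(x_F,t)$, with model $P$ and box $U$.

Let $S=\{y:\|y-x_F\|\le h^2\}$. By (4.3), $q\zeta\le h^4/\tau\le h^{7/2}$. In view of (R3), $(y,t+\sigma s)\in U$ for $y\in S$ and $0\le s\le q\zeta$. For these $s$, the map

$$T_s(y)=y-H^{-1}\nabla_yP(y,t+\sigma s)$$

satisfies

$$\|T_s'(y)\|\le Ch\le h^{1/2}\quad(y\in S),\qquad \|T_s(x_F)-x_F\|\le Ch^{5/2}.$$

It is thus a contraction of $S$ into the concentric ball of half the radius. Its fixed point $Y(s)$ is continuous in $s$. At $(Y(s),t+\sigma s)$ we have $\nabla_yP=0$, and $\nabla_y^2P$ is nonsingular because $\|T_s'\|<1$.

Furthermore, $\sigma\partial_tP(Y(0),t)\le-\tau+Ch^2<-\tau/2$. Hence $(Y(0),t)$ lies on one of the arcs, and $|\psi(x)-v(t)|\le Ch^2$. This proves (a).

On $S$, the map in (3.2) differs from $T_{j\zeta}$ by at most $C\zeta^{6g}/h\le C\zeta^{5g}$ when $j\le q$. It therefore maps $S$ into itself, and

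$$\|y^j-Y(j\zeta)\|\le h^{p/2}+C\zeta^{5g}\le C\zeta^{q+1}\qquad(0\le j\le q). \tag{4.6}$$

Now assume $\theta\Delta(t)\ge\tau^3$. Let $s$ be the largest step length in (3.3) of the form $\tau^{j/p}$ that does not exceed $\theta\Delta(t)$. Since $\tau^{1/p}\ge\theta$, it satisfies the bounds in (b), and $s\ge q\zeta$. The curve of fixed points and the arc lie in the same component of the manifold $Z$ from Lemma 4.3. Consequently $Y(j\zeta)=y(t+\sigma j\zeta)$ for $j\le q$.

Between $t$ and $t+\sigma s$ we have $\Delta\ge\Delta(t)/2$. By (4.2), interpolation of the exact values $y(t+\sigma j\zeta)$ has, at $s$, componentwise error at most

$$\big(4es/\Delta(t)\big)^{q+1}\le(\tau^{1/g})^{5g}=\xi.$$

The absolute values of the Lagrange basis polynomials at $s$ sum to at most

$$\sum_{j=0}^q\frac{\zeta^{-q}}{j!\,(q-j)!}\le2\zeta^{-q}.$$

So the errors (4.6) contribute at most $C\zeta$, and $\|\pi_q(s)-y(t+\sigma s)\|\le C\xi$.

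The point of the arc is feasible, $\Pi$ is nonexpansive, $\psi$ is Lipschitz, and $|\psi-P|\le\xi$ on $U$. The corresponding trial point therefore has value at most $v(t+\sigma s)+C\xi$. $\square$

Inner calls may jump between arcs, and we do not control where they land. Descent alone limits how often an arc can be used.

**Lemma 4.5.** *If the first $N$ rounds of the call are sound and all end with a valley step, then*

$$N\le C(gD/\rho)^n\,\tau^{-2/g}\log(1/\tau).$$

*Proof.* Let $\psi_j$ and $t_j$ be the values of $\psi$ and $x_m$ after Step 2 of round $j$. Steps 1 and 2 of a sound round increase $\psi$ by at most $C\xi+\zeta$. Hence (4.5) gives

$$\psi_{j+1}\le\psi_j-\tau^3/2 \tag{4.7}$$

for consecutive sound rounds. Assign each round to an arc by Lemma 4.4, and fix one arc.

First consider its rounds with $\Delta(t_j)<\tau^3/\theta$. By (4.4) and Lemma 4.4(a), their values $\psi_j$ lie in two intervals of length at most $C\tau^3/\theta$. By (4.7), there are at most $C/\theta$ of them.

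Next let round $i$ on this arc have $\Delta(t_i)\ge\tau^3/\theta$, and take $s$ from Lemma 4.4(b). Every later round $j$ on the same arc satisfies

$$v(t_j)\le\psi_{i+1}+C\xi\le v(t_i+\sigma s)+C\xi<v(t_i+\sigma s/2).$$

The last inequality holds because, by (4.4), the two values of $v$ differ by at least $\tau s/4\ge\tau^4/4$, whereas $\xi=\tau^5$. Thus

$$\sigma(t_j-t_i)>s/2\ge\theta^2\Delta(t_i)/2.$$

For rounds of this second kind, the segments from $t_i$ to $t_i+\sigma\theta^2\Delta(t_i)/2$ are therefore disjoint. On each, $\tau^3\le\Delta\le2\Delta(t_i)$. So each contributes at least $\theta^2/4$ to

$$\int_{\{t\in I:\ \Delta(t)\ge\tau^3\}}\frac{dt}{\Delta(t)}\le6\log(1/\tau).$$

The arc thus receives at most $C\theta^{-2}\log(1/\tau)$ rounds. Summing over the arcs completes the proof. $\square$

**Lemma 4.6.** *Put $\Lambda=K^n$. There is a constant $C_0\ge5$ with the following property. Let $\tau$ be small, let $g$ be an integer with $1\le g\le p/40$, and let $f$ have $(D,\rho,\tau^{6\Lambda g})$-models. Suppose that*

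$$B:=C_0(gD/\rho)^n\,\tau^{-2\Lambda/g}\log(1/\tau)\le1/\tau.$$

*Then, with probability at least $1-\tau$, $\mathrm{SWEEP}(n,f,x,\tau)$ is successful and uses at most $B^n$ rounds over all levels.*

*Proof.* The tolerance at level $m$ is $\tau_{(m)}=\tau^{K^{n-m}}\in[\tau^\Lambda,\tau]$, for $0\le m\le n$. The inequality $B\le1/\tau$ implies $5g\le1/\tau$ and $\rho\ge\tau$. Hence (4.3) holds at every positive level. For large $C_0$, the bound of Lemma 4.5 is at most $B-2$ at each level.

We prove by induction that a call at level $m$, with conditional probability at least $1-\tau_{(m)}$, is successful and uses at most $B^m-1$ rounds. This is clear for $m=0$.

Let $m\ge1$, and let $\xi,\zeta$ belong to $\tau_{(m)}$. Consider the first $\lfloor B\rfloor-1$ rounds. By Lemma 4.2 and the induction hypothesis, the probability that one of them draws an irregular value, or has an inner call violating the assertion, is at most

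$$B(C\xi+\zeta)\le C\tau_{(m)}^4\le\tau_{(m)}.$$

Outside this event, Lemma 4.5 shows that the call returns within these rounds. The total number of rounds is then at most $(B-1)B^{m-1}\le B^m-1$.

It remains to check (3.4). Steps 1 and 2 of the first round raise $\psi$ by at most $C\xi$, and (4.7) applies afterwards. Since $|\psi-\varphi|\le n\xi$ on $\Omega$, the output satisfies

$$\varphi(x')\le\varphi(x)+C\xi\le\varphi(x)+\tau_{(m)}.$$

By (R1), $|R_i^\varphi(x')|\le\zeta+\xi\le\tau_{(m)}$ for $i<m$. Finally, $R_m^\varphi=R_m^\psi$, and this component passes the test in Step 3. $\square$

From now on, constants may also depend on $\delta$, $M$ and $\gamma$. Put

$$b=(4\gamma+5)n^2+4.$$

**Lemma 4.7.** *Let $0<\delta\le1$. There is $\kappa=\kappa(n,\delta)$ with the following property. Set $\Phi(\tau)=\tau^{-\delta/4}$ under Assumption 1 with this $\kappa$, and $\Phi(\tau)=\log^{b-1}(1/\tau)$ under Assumption 2. For all sufficiently small $\tau=\tau_k$, with conditional probability at least $1-\tau$, the sweep in Algorithm 3.1 is not abandoned, is successful, and costs at most $\Phi(\tau)$. For all $\tau\le\frac14$, its conditional expected cost is at most $C\Phi(\tau)$.*

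*Proof.* If $D\ge2$ and $2n\rho\le1$, Taylor polynomials are $(D,\rho,\eta)$-models with

$$\eta=|f|_{D+1}(2n\rho)^{D-1}. \tag{4.8}$$

Under Assumption 1, fix an integer $g\ge8n(n+2\Lambda)/\delta$ and take

$$D=6\Lambda g^2+2,\qquad \kappa=D+1,\qquad 2n\rho=\tau^{1/g}.$$

For small $\tau$ we have $p\ge40g$ and $\eta\le M\tau^{6\Lambda g+1/g}\le\tau^{6\Lambda g}$. Moreover,

$$B^n\le C\tau^{-\delta/8}\log^n(1/\tau).$$

Under Assumption 2, let $p\ge40$ and take

$$g=\lfloor p/40\rfloor,\qquad D=\Lambda p^2+1,\qquad A=M(D+1)^\gamma,\qquad 2n\rho=\frac1{2A^2}.$$

We have $|f|_{D+1}\le A^{D+1}$ and $\tau\ge2^{-p}$. Thus (4.8) gives

$$\eta\le A^{3-D}2^{1-D}\le2^{-\Lambda p^2}\le\tau^{6\Lambda g}.$$

Also $\tau^{-1/g}\le2^{80}$ and $gD/\rho\le Cp^{4\gamma+3}$. Therefore $B^n\le Cp^{(4\gamma+4)n^2}$.

Apart from its inner call, a round costs at most $Cp^2$. In both cases, $B^n\le1/\tau$ and $Cp^2B^n\le\Phi(\tau)$ for small $\tau$. Lemma 4.6 gives the first assertion.

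The abandonment rule always limits the cost to $Cp^2/\tau$. For small $\tau$, the exceptional event thus adds at most $Cp^2$ to the expectation. For the remaining $\tau$, the cost is bounded by a constant. $\square$

Let $k(\varepsilon)$ be the first index with $r_k\le\varepsilon$, and let $W(\varepsilon)$ be the total cost of computing $x^{k(\varepsilon)}$.

**Theorem 4.8.** *Let $x^0\in\Omega$ and $0<\varepsilon\le\frac12$.*

(a) *Let $0<\delta\le1$, and let Assumption 1 hold with $\kappa=\kappa(n,\delta)$. Then*

$$\mathbb E\,W(\varepsilon)\le C(n,\delta,M)\,\varepsilon^{-\delta}.$$

*In particular, $\mathbb E\,W(\varepsilon)=O(\varepsilon^{-\delta})$ for every $f\in C^\infty$ and every $\delta>0$.*

(b) *Under Assumption 2,*

$$\mathbb E\,W(\varepsilon)\le C(n,\gamma,M)\log^b(1/\varepsilon).$$

*Proof.* By Lemma 4.7 there is a constant $k_0$ such that, for $k\ge k_0$, iteration $k$ fails to produce an acceptable point with conditional probability at most $2^{-k}$.

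Put $J=\lceil\log_2(1/\varepsilon)\rceil$. An acceptable point at least halves the residual, and $r\le1$. So $J$ consecutive acceptable points bring the residual down to $\varepsilon$. Hence

$$\mathbb P\{k(\varepsilon)>k\}\le\sum_{j\ge k-J}2^{-j}=2^{1+J-k}\qquad(k\ge J+k_0).$$

On the event $k(\varepsilon)>k$, Lemma 4.1 gives $\tau_k\ge c\varepsilon^22^{-k}$ for a constant $0<c\le\frac14$. Steps 1 and 2 have bounded cost. By Lemma 4.7, with another small constant $c'>0$,

$$\begin{aligned}\mathbb E\,W(\varepsilon)&\le C\sum_{k\ge0}\mathbb P\{k(\varepsilon)>k\}\,\Phi(c\varepsilon^22^{-k})\\&\le CJ\,\Phi(c'\varepsilon^3)+C\sum_{j\ge0}2^{-j}\Phi(c'\varepsilon^32^{-j})\\&\le CJ\,\Phi(c'\varepsilon^3).\end{aligned}$$

The two choices of $\Phi$ give (a) and (b). $\square$

## 5. The superlinear convergence analysis

Any convergent method can be made superlinear by grouping its iterations. The cost bound is therefore an essential part of the next theorem.

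**Theorem 5.1.** *Suppose that the hypotheses of Theorem 4.8(a) or (b) hold. Almost surely, either Algorithm 3.1 stops at a KKT point, or*

$$r_{k+1}\le\tfrac12r_k^{3/2}$$

*for all sufficiently large $k$. For all sufficiently large $k$, iteration $k$ then costs at most $r_k^{-\delta}$ in case (a), and at most $\log^b(1/r_k)$ in case (b).*

*Proof.* The exceptional events in Lemma 4.7 have probabilities at most $2^{-k}$ for $k\ge k_0$. By the Borel–Cantelli lemma, almost surely only finitely many occur. Afterwards every iterate is acceptable, which proves the rate.

It follows that eventually $r_k\le2^{-k}$, and hence $\tau_k\ge cr_k^2$. The iteration costs at most $C+\Phi(cr_k^2)$. Since $r_k\to0$, this is eventually below the stated bound. $\square$

We next show that the sweep is eventually unused under Assumption 3. The arguments are standard; compare [9], [10].

**Lemma 5.2.** *Under Assumption 3 there is $C$, depending on $f$ and $\bar x$, such that*

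$$C^{-1}r(x)\le\|x-\bar x\|\le Cr(x)$$

*for all $x\in\Omega$ near $\bar x$.*

*Proof.* The first inequality follows from Lipschitz continuity of $r$. For the second, put $R=R^f(x)$, $\tilde x=x-R$ and $v=\tilde x-\bar x$. For $x$ near $\bar x$, we have $\tilde x_i=\bar x_i$ whenever $\partial_if(\bar x)\ne0$. Thus $v\in\mathcal C$ and $\nabla f(\bar x)^\top v=0$.

The projection inequality gives $\nabla f(x)^\top v\le R^\top v$. By Assumption 3 and continuity of the Hessian,

$$c\|v\|^2\le(\nabla f(\tilde x)-\nabla f(\bar x))^\top v\le(1+L)\|R\|\,\|v\|.$$

Since $x-\bar x=v+R$, the result follows. $\square$

**Theorem 5.3.** *Suppose that an accumulation point $\bar x$ of an infinite run of Algorithm 3.1 satisfies Assumption 3. Then $x^k\to\bar x$ Q-quadratically. For all large $k$, $F^k=\{i:0<\bar x_i<1\}$ and the Newton point of Step 2 is accepted. Thus at most one linear system is solved per iteration.*

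*Proof.* Let $x^k$ be close to $\bar x$. By Lemma 5.2, $\|x^k-\bar x\|\le Cr_k\le\varrho_k$, and $\varrho_k$ is small. Hence $F^k$ is the free set at $\bar x$, and $\hat x$ agrees with $\bar x$ outside it.

Vectors supported on this set belong to $\mathcal C$, so the reduced Hessian is positive definite. The Newton point $z$ therefore satisfies

$$\|z-\bar x\|\le C\|x^k-\bar x\|^2\le Cr_k^2.$$

In particular, $r(z)\le\frac12r_k^{3/2}$. Since $\nabla f(\bar x)^\top(z-\bar x)=0$, we also have $f(z)\le f(\bar x)+Cr_k^4$.

Assumption 3 makes $\bar x$ a local minimizer, and $w^k$ is close to it. Thus $f(\bar x)\le f(w^k)\le f(x^k)-\omega_k$. As $\omega_k\ge cr_k^2$, the point $z$ satisfies (3.5). It is at most half as far from $\bar x$ as $x^k$, so the argument applies to every later iteration. $\square$

**Remark 5.4.** Rounding the identified variables is needed for this argument. The algorithm of [23] moves them by projected gradient steps instead. For $f(x)=x^2/4$ on $[0,1]$ and small $x^0>0$, it gives $x^{k+1}=x^k/2$, although the strong second-order condition holds at $0$. Theorem 5.2 of [23] therefore requires a change in the update of the active variables. We have not used that theorem.

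## 6. A family of hard test problems

We show that the bounds $\varepsilon^{-\delta}$ in Theorem 4.8(a) cannot be replaced by one subpolynomial function. The construction adapts the hidden path argument of [1], [24], and we claim no novelty for the technique.

**Proposition 6.1.** *Let $n\ge2$. Let $\Psi:(0,1]\to[1,\infty)$ be nonincreasing, with $\varepsilon^\delta\Psi(\varepsilon)\to0$ as $\varepsilon\to0$ for every $\delta>0$. There is a family of $C^\infty$ functions, bounded in every seminorm $|\cdot|_\kappa$, with the following property. For each small $\varepsilon$, every randomized method that evaluates $f$ and its derivatives at no more than $\Psi(\varepsilon)$ points of $\Omega$ fails, on some member and with probability at least $\frac12$, to output $x\in\Omega$ with $r(x)\le\varepsilon$.*

*Proof.* Write $(t,y)=(x_1,x_2)$. Put $N=\lceil\Psi(\varepsilon)\rceil+1$ and $w=c_1/N$, where $c_1\le1/16$ is a small absolute constant. Let $Y_0=\frac12$, and let $Y_1,\dots,Y_N$ be independent and uniform on $[\frac14,\frac34]$.

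Fix a smooth $\chi:[0,1]\to[0,1]$ that is zero near $0$, is one near $1$, and has $|\chi'|\le2$. Define

$$G(t)=Y_i+\chi(Nt-i)(Y_{i+1}-Y_i)\qquad(i/N\le t\le(i+1)/N).$$

Then $|G'|\le N$. Fix a smooth even function $\beta$ with $\beta(0)=-1$, $\beta'>0$ on $(0,1)$, and $\beta=1$ on $[1,\infty)$. Set

$$\ell=1+t+\frac{(y-\frac12)^2}{2N},\qquad f_0=\ell\,\beta\Big(\frac{y-G(t)}w\Big).$$

We have $|f_0|_\kappa\le C_\kappa N^{2\kappa}$, $|G'\ell_y|\le\frac12$, and

$$\partial_yf_0=\ell_y\beta+\ell\beta'/w,\qquad \partial_tf_0+G'\partial_yf_0=(1+G'\ell_y)\beta.$$

Outside $E=\{t=1,\ |y-Y_N|\le w\}$, some feasible coordinate direction has derivative at most $-c/N^2$. Indeed, if $|y-G(t)|\ge w$, decrease $t$ when $t>0$, and move $y$ toward $\frac12$ when $t=0$. Otherwise $0<y<1$ and $t<1$, and there are four cases.

* If $|\beta|\le\frac12$, then $|\beta'|$ is bounded below, so $|\partial_yf_0|\ge1$ for small $c_1$.
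* If $|\beta|>\frac12$ and $t>0$, the second identity gives a partial derivative of absolute value at least $1/(8N)$.
* If $t=0$ and $\beta<-\frac12$, then $\partial_tf_0<-\frac12$.
* If $t=0$ and $\beta>\frac12$, the two terms of $\partial_yf_0$ have the same sign, and the first has absolute value at least $cw/N$.

Take $f=\lambda f_0$ with $\lambda=C_1N^2\varepsilon$ and $C_1$ large. For every $\kappa$, $|f|_\kappa\le C_\kappa C_1N^{2\kappa+2}\varepsilon\to0$ as $\varepsilon\to0$. So these functions form a bounded family.

Suppose that $r(x)\le\varepsilon$, and put $\tilde x=\Pi(x-\nabla f(x))$. For small $\varepsilon$, the projection inequality and the smallness of $|f|_2$ show that all feasible coordinate derivatives at $\tilde x$ are at least $-2\varepsilon$. Hence $\tilde x\in E$, and $|x_2-Y_N|\le w+\varepsilon\le2w$.

Fix the random choices of the method. Simulate it by answering query $j$ truthfully if $t\le j/N$, and by the function $\lambda\ell$ otherwise. In this simulation, query $j$ depends only on $Y_1,\dots,Y_{j-1}$. If $t>j/N$, then $G(t)$ is a convex combination of two independent later variables, and has conditional density at most $4$. The answer is therefore false with probability at most $8w$.

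There are at most $N-1$ queries, so the simulated output is independent of $Y_N$. Its second coordinate is within $2w$ of $Y_N$ with probability at most $8w$. The true run thus succeeds with probability at most $8wN\le\frac12$. Averaging over the random choices yields the required member of the family. $\square$

Apply the proposition to $\Psi(\varepsilon)\log(e/\varepsilon)$ and use Markov's inequality. It follows that no method has expected cost $O(\Psi(\varepsilon))$ uniformly on every bounded family of $C^\infty$ functions.

## 7. Conclusions

In fixed dimension and exact arithmetic, smoothness alone allows a randomized active set Newton method to reduce the KKT residual superlinearly at subpolynomial cost. For Gevrey functions the cost is polylogarithmic. The proof rests on a counting argument: the stationary curves of local polynomial models consist of few arcs, high-order extrapolation crosses each arc in few steps, and descent prevents a crossed segment from being used again.

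The result is a theoretical one. The innermost tolerance is $\tau^{K^n}$, the constants and the required smoothness in our proof grow faster than exponentially with $n$, and we claim no practical efficiency for the sweep. Without Assumption 3, we do not prove that the iterates themselves converge. It remains open whether a deterministic method of this kind exists, and whether $\kappa(n,\delta)$ can be made polynomial in $n/\delta$.
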